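\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{mathpazo}
\usepackage{mathrsfs}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\emph{#1.} }{\hfill$\square$\par\medskip}
\newcommand{\axiom}[2]{\par\medskip\noindent\textbf{#1:} #2\par\medskip}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\U}{\mathscr{U}}

\begin{document}

\title{On false-name-proofness and participation\\ when impersonation is limited}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
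When any voter can duplicate her ballot under any unused name, \emph{false-name-proofness} and \emph{participation} are known to imply \emph{anonymity} and, on the universal domain, to exclude \emph{neutrality}. We ask how much impersonation these conclusions need. Preferences are strict, there are finitely many alternatives (at least two), and a network specifies which identities each voter can borrow.

Suppose first that access is mutual and that $k\geq2$ preferences are admissible. With a countably infinite pool of identities, the two axioms imply \emph{anonymity} if and only if the network is connected and is neither a two-way infinite path nor a graph on at most $k$ vertices with an infinite tail attached. On a finite 2-connected network, and for $k\geq3$, they imply it if and only if the network cannot be made $h$-colorable by deleting at most $k-h$ vertices, where $h$ is the largest number of admissible preferences that agree on some pair of alternatives.

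For \emph{neutrality} we also allow one-way access. On the universal domain, a \emph{neutral} rule satisfying both axioms exists if and only if the identities in each strong component can be numbered consecutively so that each has access to the next one and to no higher one. The same condition decides whether, for unrestricted preferences over subsets of two or more objects, the axioms are compatible with \emph{ontoness}, \emph{tops-onliness}, and \emph{object neutrality}.

\bigskip
\noindent\emph{JEL classification:} D71, D85

\bigskip
\noindent\emph{Keywords:} false-name-proofness; participation; anonymity; neutrality; networks; sliding puzzles.
\end{abstract}

\section{Introduction}

An election held online has to cope with voters who vote too often and with voters who stay away. A rule is ``false-name-proof'' if repeating one's ballot under other names never pays, and it satisfies ``participation'' if abstaining never pays. \citet{BF} show that these two incentive requirements have consequences for fairness. Together they force the rule to be ``anonymous'', that is, blind to the names of the voters (their Proposition 2). If all strict preferences are admissible, they prevent it from being ``neutral'', that is, blind to the names of the alternatives (their Proposition 3). If, in addition, the alternatives are the subsets of a set of objects, they prevent it from being at once onto, dependent only on the voters' tops, and blind to the names of the objects (their Theorem 1).

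These results assume that every voter can use every unused identity. Often a voter has access to only a few: the accounts of relatives, of colleagues who share a computer, or of subordinates whose passwords she can reset. We ask how much impersonation it takes for the three conclusions to hold. We describe access by a directed network, in which an arc from $i$ to $j$ means that $i$ can vote in the name of $j$ when $j$ is absent. False-name-proofness is required only along arcs. The complete network on the positive integers gives back the original model.

We begin with anonymity, for networks in which access is mutual. A ballot can then be moved to a vacant neighboring identity without affecting the outcome, so a profile behaves like a position in a sliding puzzle. We show that the axioms imply anonymity exactly when this puzzle meets two conditions. Whenever they imply anonymity, they also imply that the rule disregards how many times each ballot was cast (Proposition~\ref{prop:puzzle}).

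We then make the conditions explicit in two settings. Let $k\geq 2$ be the number of admissible preferences. If the pool of identities is infinite, as in \citet{BF}, the axioms imply anonymity exactly on the connected networks, with two exceptions: the two-way infinite path, and a graph on at most $k$ vertices with an infinite tail attached (Theorem~\ref{thm:infinite}). For instance, in an infinite connected network where everybody has three neighbors, a vote of a million to one must have the same outcome as a vote of one to a million.

If the network is finite and 2-connected and $k\geq3$, the answer depends on colorability. Let $h$ be the largest number of admissible preferences that agree on some pair of alternatives. Anonymity follows exactly when the network cannot be made $h$-colorable by deleting at most $k-h$ vertices (Theorem~\ref{thm:finite}).

Next we turn to the two impossibility results, and here we treat every network, finite or countably infinite, with mutual or one-way access. Both results fail on the same class of networks: those whose strong components are all ``ladders'' (Theorem~\ref{thm:neutral}). In a ladder the identities are numbered consecutively, and each has access to the next one, to no higher one, and to any set of lower ones. Outside this class, no neutral rule on the universal domain satisfies the two axioms, even on networks where anonymity is not implied. Inside it, some neutral and efficient rule does.

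False-name-proofness goes back to \citet{YSM}, and \citet{C08} studies it together with participation in voting. Its relation to anonymity is examined by \citet{Bu}, \citet{FM}, and \citet{BF}, always with unlimited access to identities. Several papers obtain positive results by making false names harder to use. \citet{WC} make votes costly, and \citet{C07} lets the designer verify some identities. \citet{CILMW} and \citet{BCFS} use a social network to discount accounts that might be fake. In those two papers a manipulator adds vertices to the network, whereas our network is fixed and records who can take over whose identity. In this respect the model resembles the partial verification of \citet{GL}, with names in the role of types. We know of no earlier work that asks which patterns of access imply anonymity or permit neutrality.

We borrow several tools. Lemma~\ref{lem:copy} is the argument of Lemma 1 and Proposition 1 in \citet{BF}, applied to a single arc. Theorem~\ref{thm:finite} relies on the theorem of \citet{W} on sliding puzzles. The parking maneuvers and the corridor obstruction in the proof of Theorem~\ref{thm:infinite} are of a kind familiar from pebble motion \citep{KMS,AMPP}. Lemma~\ref{lem:tournament}, which replaces a tournament by a linear order, is similar in spirit to the characterizations of vertex orderings in \citet{HMR}.

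Section~\ref{sec:model} sets out the model. Section~\ref{sec:results} contains the results and their proofs, and Section~\ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

The set $I$ of \emph{identities} is either the set $\mathbb{Z}_+$ of positive integers or a finite set with at least two elements. A \emph{society} is a finite non-empty set $N\subseteq I$. Its members are \emph{voters}, and the other identities are \emph{vacant}. The set $\A$ of \emph{alternatives} is finite and $|\A|\geq2$.

The \emph{universal domain} $\U_\A$ consists of all strict linear orders on $\A$, and a \emph{domain} is a non-empty set $\D\subseteq\U_\A$. We call its elements preferences or \emph{ballots}. A ballot $P$ has top $t(P)$, bottom $b(P)$, and weak relation $R$. When $\A=2^\Ob$ for a finite set $\Ob$ of at least two \emph{objects}, we write $\U_\Ob$ for $\U_\A$.

A \emph{profile} $P_N=(P_i)_{i\in N}\in\D^N$ assigns a ballot to each member of a society. Its set of distinct ballots is $B(P_N)=\{P_i:i\in N\}$. It is \emph{repetition-free} if no two voters have the same ballot. A profile $Q_M$ is a \emph{rearrangement} of $P_N$ if there is a bijection $\sigma:N\to M$ with $Q_{\sigma(i)}=P_i$ for all $i\in N$. We write $(i:P)$ and $(i:P,\,j:Q)$ for profiles with one and two voters, and $P_N+(j:P)$ for the result of adding a voter $j\notin N$ with ballot $P$. A \emph{rule} $f$ on $\D$ assigns an alternative to every profile of every society.

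A \emph{network} $G$ is a directed graph on $I$ without loops. The arc $i\to j$ means that $i$ has access to the identity $j$. The network is \emph{symmetric} if $i\to j$ implies $j\to i$, and we then regard it as an undirected graph. Paths follow the direction of the arcs and do not repeat vertices. A \emph{strong component} is a maximal set of identities each of which can be reached from every other.

The first axiom rules out profitable duplication under accessible names, and the second rules out profitable abstention.

\axiom{$G$-false-name-proofness}{If $N$ and $N'$ are disjoint societies, $i\in N$, and every $j\in N'$ satisfies $i\to j$ and $P_j=P_i$, then $f(P_N)\mathrel{R_i}f(P_{N\cup N'})$.}

\axiom{Participation}{If $|N|\geq2$ and $i\in N$, then $f(P_N)\mathrel{R_i}f(P_{N\setminus\{i\}})$.}

A rule that satisfies both is \emph{$G$-immune}. The remaining axioms do not refer to the network. For a permutation $\gamma$ of $\A$, let $P^\gamma$ be the ballot that ranks $\gamma(x)$ above $\gamma(y)$ exactly when $P$ ranks $x$ above $y$, and let $P_N^\gamma=(P_i^\gamma)_{i\in N}$.

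\axiom{Anonymity}{A profile and its rearrangements have the same outcome.}

\axiom{Neutrality}{$f(P_N^\gamma)=\gamma(f(P_N))$ for every profile $P_N$ and every permutation $\gamma$ of $\A$.}

\axiom{Object neutrality}{When $\A=2^\Ob$, the previous equality holds for every $\gamma$ induced by a permutation of $\Ob$.}

\axiom{Ontoness}{In every society, every alternative is the outcome of some profile.}

\axiom{Tops-onliness}{$f(P_N)=f(Q_N)$ whenever $t(P_i)=t(Q_i)$ for all $i\in N$.}

A rule is \emph{efficient} if there is never an alternative that all voters prefer to the outcome. We say that $G$ \emph{forces anonymity on $\D$} if every $G$-immune rule on $\D$ is anonymous.

\section{Results}\label{sec:results}

\subsection{Anonymity and sliding puzzles}

We start with a description of $G$-immune rules that is valid for every network and every domain.

\begin{lemma}\label{lem:copy}
Let $f$ satisfy \emph{participation}. Then $f$ is \emph{$G$-false-name-proof} if and only if
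\begin{equation}\label{eq:copy}
f\big(P_N+(j:P_i)\big)=f(P_N)
\end{equation}
whenever $i\in N$, $j\notin N$, and $i\to j$. In that case, for all such $i$ and $j$,
\begin{equation}\label{eq:move}
f(P_N)\mathrel{R_i}f\big(P_{N\setminus\{i\}}+(j:P_i)\big).
\end{equation}
\end{lemma}

\begin{proof}
By \emph{$G$-false-name-proofness}, $P_i$ ranks the right side of \eqref{eq:copy} weakly above the left side. By \emph{participation} of $j$, it ranks the left side weakly above the right side. Preferences are strict, so the two sides are equal. Conversely, repeated use of \eqref{eq:copy} shows that duplicates under accessible names leave the outcome unchanged. Finally, \eqref{eq:move} follows from \eqref{eq:copy} and \emph{participation} of $i$ in the society $N\cup\{j\}$.
\end{proof}

Until Subsection~\ref{sec:neutral}, the network is symmetric. A \emph{slide} moves one ballot from its identity to an adjacent vacant identity. Two profiles are \emph{equivalent} if one can be turned into the other by finitely many slides. Applying \eqref{eq:move} in both directions shows that a $G$-immune rule gives equivalent profiles the same outcome.

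\begin{definition}
A profile is \textbf{locked} if no equivalent profile has equal ballots at two adjacent identities. It is \textbf{one-sided} if there are distinct alternatives $x$ and $y$ such that every ballot occurring in it more than once ranks $y$ above $x$.
\end{definition}

Repetition-free profiles are trivially locked and one-sided. The next result turns the question about rules into a question about slides.

\begin{proposition}\label{prop:puzzle}
Let $G$ be symmetric and let $\D$ be any domain. The following are equivalent.
\begin{itemize}
\item[(i)] $G$ forces \emph{anonymity} on $\D$.
\item[(ii)] For every $G$-immune rule $f$ on $\D$, the outcome $f(P_N)$ depends only on $B(P_N)$.
\item[(iii)] Both of the following conditions hold:
\begin{itemize}
\item[\emph{(C1)}] every repetition-free profile is equivalent to all of its rearrangements;
\item[\emph{(C2)}] every locked one-sided profile is repetition-free.
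\end{itemize}
\end{itemize}
\end{proposition}

An arbitrary invariant of the puzzle need not define a rule with \emph{participation}. The following construction provides the rules we need.

\begin{lemma}\label{lem:test}
Let $G$ be symmetric and let $P_N$ be locked and one-sided. There is a $G$-immune rule $f$ such that, for each rearrangement $Q_M$ of $P_N$, we have $f(Q_M)=f(P_N)$ if and only if $Q_M$ is equivalent to $P_N$.
\end{lemma}

\begin{proof}
Take $x$ and $y$ as in the definition of a one-sided profile. Let $X$ be the set of ballots in $B(P_N)$ that rank $x$ above $y$, and let $Y=B(P_N)\setminus X$. Each ballot in $X$ occurs exactly once in $P_N$.

Consider any profile $Q_M$. A \emph{selection} is a set $K\subseteq M$ that consists of exactly one voter with ballot $P$ for each $P\in X$. If $X=\emptyset$, the only selection is the empty set, and if some ballot of $X$ is absent from $Q_M$, there is no selection. A selection $K$ is \emph{completable} if there is a set $L\subseteq M$ of voters with ballots in $Y$ such that $Q_{K\cup L}$ is equivalent to $P_N$. Here $Q_{K\cup L}$ is a profile in its own right, in which all other identities are vacant. Define
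\[
f(Q_M)=\begin{cases}
y&\text{if every selection is completable,}\\
x&\text{otherwise.}
\end{cases}
\]

We first check \emph{participation}. A newcomer with a ballot outside $X\cup Y$ changes nothing. A newcomer with a ballot in $X$ preserves all old selections and does not affect which of them are completable, so she can change the outcome only from $y$ to $x$. A newcomer with a ballot in $Y$ leaves the selections unchanged, and completable ones remain completable, so she can change the outcome only from $x$ to $y$. No newcomer is harmed.

To check \eqref{eq:copy}, suppose that the newcomer $j$ copies the ballot of an adjacent voter $i\in M$. We must exclude the two changes just described.
\begin{itemize}
\item[\textbf{1.}] \textbf{$Q_i\in X$ and $f(Q_M)=y$.} Any new selection $K$ contains $j$ and therefore not $i$. The set $K'=(K\setminus\{j\})\cup\{i\}$ is an old selection, so some $L$ completes it. Sliding the ballot from $i$ to $j$ turns $Q_{K'\cup L}$ into $Q_{K\cup L}$. Hence $L$ completes $K$, and the outcome is still $y$.
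\item[\textbf{2.}] \textbf{$Q_i\in Y$ and $f(Q_M)=x$.} Let $K$ be a selection that is not completable in $Q_M$, and suppose that $L$ completes it after $j$ arrives. Then $j\in L$. Since $P_N$ is locked, $i\notin K\cup L$. Sliding the ballot from $j$ to $i$ shows that $(L\setminus\{j\})\cup\{i\}$ completes $K$ in $Q_M$, a contradiction. So the outcome is still $x$.
\end{itemize}
By Lemma~\ref{lem:copy}, $f$ is $G$-immune.

A rearrangement $Q_M$ of $P_N$ has exactly one selection. Slides preserve the number of voters, so a completion of it must use all of $M$. Thus $f(Q_M)=y$ if and only if $Q_M$ is equivalent to $P_N$. In particular, $f(P_N)=y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:puzzle}]
Clearly (ii) implies (i).

Assume (i). By Lemma~\ref{lem:test}, every locked one-sided profile is equivalent to all of its rearrangements. This gives (C1). Applied to one-voter profiles, (C1) shows that $G$ is connected, so $G$ has an edge. A profile with a repeated ballot therefore has a rearrangement with equal ballots at adjacent identities. A locked profile is not equivalent to such a rearrangement, and (C2) follows.

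Assume (iii) and let $f$ be $G$-immune. By (C1), all repetition-free profiles with the same set $B$ of ballots have the same outcome, say $g(B)$. We prove that $f(P_N)=g(B(P_N))$ by induction on $|N|$. There is nothing to prove if $P_N$ is repetition-free. Otherwise, let $x=g(B(P_N))$ and $y=f(P_N)$, and suppose that $y\neq x$. If the ballot of voter $i$ is repeated, then $f(P_{N\setminus\{i\}})=x$ by induction, and so $y\mathrel{P_i}x$ by \emph{participation}. Thus $P_N$ is one-sided, and by (C2) it is not locked. Take an equivalent profile with equal ballots at two adjacent identities, and remove one of these two voters. The outcome is still $y$ by \eqref{eq:copy}, and it is $x$ by induction. This contradiction proves (ii).
\end{proof}

\subsection{An infinite pool of identities}

A symmetric network is a \emph{comet} with \emph{head} $F$ if $F$ is a finite non-empty set inducing a connected subgraph, the other identities can be listed as $r_1,r_2,\ldots$, and the edges meeting them are exactly $r_0r_1,r_1r_2,r_2r_3,\ldots$ for some $r_0\in F$. A one-way infinite path is a comet with a head of size one.

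\begin{theorem}\label{thm:infinite}
Let $I=\mathbb{Z}_+$, let $G$ be symmetric, and let $|\D|=k\geq2$. Then $G$ forces \emph{anonymity} on $\D$ if and only if $G$ is connected and is neither a two-way infinite path nor a comet with a head of size at most $k$.
\end{theorem}

The idea is to sort ballots at a junction with three branches, two of which together have room for one copy of every ballot. We first show that such a junction exists.

\begin{lemma}\label{lem:fork}
Let $k\geq2$. Let $G$ be a connected symmetric network on $\mathbb{Z}_+$ that is neither a two-way infinite path nor a comet with a head of size at most $k$. For each $n\geq1$ there are an identity $v$ and disjoint non-empty sets $S_1,S_2,S_3\subseteq I\setminus\{v\}$ such that each $S_\ell\cup\{v\}$ induces a connected subgraph, $|S_1|+|S_2|=k$, and $|S_3|=n$.
\end{lemma}

\begin{proof}
Since $G$ is not a path, it has a vertex of degree at least three, and so does one of its spanning trees. Consider the pairs $(T,v)$ in which $T$ is a spanning tree and $v$ has degree at least three in $T$. Call a pair \emph{good} if the components of $T-v$ can be divided into three non-empty groups so that the first two together contain at least $k$ vertices and the third contains infinitely many. Given a good pair, we obtain the required sets by growing a subtree of suitable size from $v$ into each group.

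Suppose that no pair is good. Then, for every pair $(T,v)$, the forest $T-v$ has finitely many components, exactly one of them is infinite, and the others contain at most $k-1$ vertices in total. Let $F(T,v)$ be the complement of the infinite component. It contains $v$, induces a connected subgraph, and has size at most $k$. Choose a pair for which $F=F(T,v)$ is largest.

All degrees in $T$ are finite, so by K\"onig's lemma $T$ contains an infinite path $v=r_0,r_1,r_2,\ldots$. If some $r_j$ with $j\geq1$ had degree at least three in $T$, then $F(T,r_j)$ would contain $F\cup\{r_1,\ldots,r_j\}$, contrary to the choice of $F$. Hence all these vertices have degree two in $T$, and $I=F\cup\{r_1,r_2,\ldots\}$.

Suppose that an edge of $G$ outside $T$ meets $\{r_1,r_2,\ldots\}$. Write it as $r_ju$, with $j\geq1$, $u\in F\cup\{r_1,\ldots,r_{j-1}\}$, and $u\neq r_{j-1}$. Add it to $T$ and delete an edge of the path in $T$ from $u$ to $r_{j-1}$. In the resulting spanning tree $T'$, the vertex $r_j$ has degree three and $F(T',r_j)=F\cup\{r_1,\ldots,r_j\}$. This again contradicts the choice of $F$. So there is no such edge, and $G$ is a comet with head $F$, which was excluded.
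\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
We use Proposition~\ref{prop:puzzle}.

\emph{Necessity.} In each excluded case, (C1) fails for a profile in which each of the $k$ ballots occurs once. If $G$ is disconnected, no ballot can leave its component. On a two-way infinite path, slides preserve the order of the ballots.

If $G$ is a comet with a head of size at most $k$, enlarge the head along the tail until it has size exactly $k$. Call it $F$, and number the tail accordingly. Place the $k$ ballots on $F$, and let $P$ be the one at $r_0$. In every equivalent profile, $P$ lies at some $r_j$ with $j\geq0$, and all other ballots lie in $F\cup\{r_1,\ldots,r_{j-1}\}$. Indeed, when $j\geq1$ no ballot can pass $P$, and when $j=0$ the head is full, so the only possible slide takes $P$ to $r_1$. Exchanging $P$ with another ballot in the original profile therefore gives an inequivalent rearrangement.

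\emph{Sufficiency.} First, since $G$ is connected, a profile of a society $N$ is equivalent to some profile of any other society $N'$ of the same size. To see this, take a path from some $i\in N\setminus N'$ to some $j\in N'\setminus N$. Advance the ballots on it one after another, beginning with the one nearest to $j$. The first goes to $j$, and each later one goes to the place that the preceding one has left. The society becomes $(N\setminus\{i\})\cup\{j\}$, and we repeat.

Now fix a profile with $n$ voters and take $v,S_1,S_2,S_3$ from Lemma~\ref{lem:fork}. List each $S_\ell$ as $s_1,s_2,\ldots$ in non-increasing order of distance from $v$ in the subgraph induced by $S_\ell\cup\{v\}$. The interior vertices of a shortest path from $s_j$ to $v$ in this subgraph all come after $s_j$ in the list. Hence, if $v$ is vacant and exactly $s_1,\ldots,s_j$ are occupied in $S_\ell$, the ballot at $s_j$ can slide to $v$, and a ballot arriving at $v$ can slide to $s_{j+1}$ when $j<|S_\ell|$. So the three sets act as stacks, and the top ballot of one can be moved onto any other that is not full.

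By the preliminary observation, we may assume that $\min\{n,k\}$ ballots are stacked in $S_1$ and $S_2$ and the rest in $S_3$. We claim that any ballot in $S_1\cup S_2$ can be \emph{extracted}: it can be put on top of $S_3$ so that the previous contents of $S_3$ are undisturbed and all other ballots end up stacked in $S_1$ and $S_2$. Say the ballot lies in $S_1$ with $d$ ballots above it. Move these $d$ ballots to $S_3$. If $S_2$ is full, move its top ballot to $S_3$ as well. Move the desired ballot to $S_2$. There are now at least $d+1$ free places in $S_1$, so the ballots just parked in $S_3$ can be moved there. Finally, move the desired ballot from $S_2$ to $S_3$. Since $|S_3|=n$, it never overflows. This proves the claim.

If the profile is repetition-free, then $n\leq k$, and we can extract its ballots in any prescribed order. The same holds for each of its rearrangements, so all of them are equivalent to one common profile of the society $S_3$. This proves (C1).

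Suppose that some ballot is repeated. If two ballots in $S_1\cup S_2$ are equal, extract both. Otherwise $n>k$ and $S_1\cup S_2$ contains every ballot of $\D$, and we extract the one that equals the top ballot of $S_3$. In both cases the top two ballots of $S_3$ are now equal. Slide the upper one to $v$, and then along a shortest path within $S_3\cup\{v\}$ toward the lower one until the two are adjacent. The profile is thus not locked, which proves (C2).
\end{proof}

\subsection{A finite pool of identities}

When $I$ is finite, every identity may be in use, and then no slide is possible. Such a profile is locked exactly when it is a proper coloring of the network by ballots. By Proposition~\ref{prop:puzzle}, only the one-sided colorings matter. For a domain $\D$, let
\[
k=|\D|\qquad\text{and}\qquad h=\max_{x\neq y}\big|\{P\in\D:\ y\mathrel{P}x\}\big|.
\]
Always $h\geq k/2$. Equality holds if $\D$ is closed under reversing preferences, as the universal domain is.

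\begin{definition}
A finite symmetric network is \textbf{$\D$-colorable} if, after deleting at most $k-h$ vertices, the remaining ones can be colored with at most $h$ colors so that adjacent vertices have different colors.
\end{definition}

A graph is \emph{2-connected} if it has at least three vertices and remains connected when any one vertex is deleted.

\begin{theorem}\label{thm:finite}
Let $G$ be finite, symmetric, and 2-connected, and let $|\D|\geq3$. Then $G$ forces \emph{anonymity} on $\D$ if and only if it is not $\D$-colorable.
\end{theorem}

The proof uses the following result of \citet{W}, which is also stated as Theorem 2.5 in \citet{DK}. Let $\theta_0$ be the graph obtained from a hexagon by joining a new vertex to two opposite vertices.

\begin{quote}
\emph{Let $G$ be a finite 2-connected graph that is not bipartite, not a cycle, and not $\theta_0$. If labeled tokens occupy all vertices but one, then any such placement can be reached from any other by slides.}
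\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Suppose that $G$ is $\D$-colorable. Choose $x$ and $y$ such that $h$ ballots rank $y$ above $x$. Use these ballots as the colors, and give the deleted vertices distinct ballots from among the other $k-h$. The resulting profile has no vacant identity and no equal ballots at adjacent identities, so it is locked. It is also one-sided. If it has a repeated ballot, (C2) fails. Otherwise, exchanging two of its ballots shows that (C1) fails. By Proposition~\ref{prop:puzzle}, $G$ does not force \emph{anonymity}.

Suppose now that $G$ is not $\D$-colorable. Then $|I|>k$. Since $k\geq3$, either $h\geq3$, or $h=2$ and $k-h\geq1$. In both cases, any graph that is bipartite after the deletion of one vertex is $\D$-colorable. So $G$ is not bipartite, not a cycle, and not $\theta_0$, and Wilson's theorem applies. It follows that every profile with a vacant identity is equivalent to all of its rearrangements: label its ballots, add dummy tokens until one vertex is left, and ignore the moves of the dummies. As $|I|>k$, this gives (C1). It also shows that a locked profile with a repeated ballot has no vacant identity.

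Assume that such a profile is one-sided with respect to $x$ and $y$. Let $h'\leq h$ be the number of ballots in $\D$ that rank $y$ above $x$. Delete the voters who rank $x$ above $y$. Their ballots are distinct, so there are at most $k-h'$ of them. The ballots of the other voters form a proper coloring with at most $h'$ colors. Now restore $h-h'$ of the deleted vertices, or all of them if there are fewer, giving each a new color. This shows that $G$ is $\D$-colorable, a contradiction. So (C2) holds, and Proposition~\ref{prop:puzzle} completes the proof.
\end{proof}

For $k\geq3$, a complete network on $n\geq3$ identities thus forces \emph{anonymity} exactly when $n>k$. A finite square grid never does, although the infinite grid does by Theorem~\ref{thm:infinite}. The next example shows that 2-connectedness cannot be replaced by connectedness in Theorem~\ref{thm:finite}.

\begin{example}\label{ex:bridge}\em
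Let $\D=\{abc,\,bac,\,bca,\,cba\}$ be the single-peaked domain on three alternatives, so that $k=4$ and $h=3$. Let $G$ consist of complete graphs on two disjoint four-element sets $C$ and $C'$, together with one edge $uv$, where $u\in C$ and $v\in C'$. Deleting one vertex leaves one of the complete graphs intact, so $G$ is not $\D$-colorable.

Leave $u$ vacant, put $abc$ at $v$, and put one copy of each of the other three ballots on $C\setminus\{u\}$ and another on $C'\setminus\{v\}$. All repeated ballots rank $b$ above $a$, so the profile is one-sided. In every equivalent profile, either $abc$ is at $v$ and the vacancy is in $C$, or $abc$ is at $u$ and the vacancy is in $C'$. No other ballot crosses the edge $uv$, and equal ballots are never adjacent. Hence (C2) fails, and $G$ does not force \emph{anonymity}.\hfill$\Diamond$
\end{example}

\begin{remark}\em
On the universal domain with three alternatives, deciding whether a finite 2-connected symmetric network forces \emph{anonymity} is coNP-complete. Here $h=k-h=3$, and a coloring certifies a negative answer. For hardness, take a non-empty graph $H$ and add three vertices that are adjacent to one another and to all of $H$. The result is 2-connected, and it is $\D$-colorable if $H$ is 3-colorable. Conversely, suppose that it is $\D$-colorable and that $j$ of the new vertices escape deletion. Then at most $j$ vertices of $H$ are deleted and the others use at most $3-j$ colors, so $H$ is 3-colorable. Deciding 3-colorability is NP-complete \citep{GJS}.
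\end{remark}

The rules of Lemma~\ref{lem:test} take at most two values. On the universal domain, Theorems~\ref{thm:infinite} and~\ref{thm:finite} do not depend on this feature.

\begin{remark}\label{rem:borda}\em
Let $\D=\U_\A$ and $|I|\geq k$. Whenever Theorem~\ref{thm:infinite} or Theorem~\ref{thm:finite} yields a non-anonymous $G$-immune rule, there is an efficient one.

Call an alternative a \emph{winner} at $P_N$ if it maximizes the total Borda score of the ballots in $B(P_N)$, each counted once.\footnote{\citet{BF} count distinct tops in the same way in the proof of their Theorem 2.} A rule that always selects a winner is efficient. It also never harms a newcomer whose ballot was not yet present: the new outcome was not ahead of the old one before she arrived and is not behind it afterwards, so she gives it at least as many points. When all $k$ ballots are present, every alternative is a winner.

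The profiles used for necessity in Theorem~\ref{thm:infinite} contain all $k$ ballots. The one in Theorem~\ref{thm:finite} can be made to do so by successively replacing copies of repeated ballots with missing ballots, which keeps it locked and one-sided. Use the corresponding rule of Lemma~\ref{lem:test} when all ballots are present, and otherwise select the first winner in a fixed order. If a newcomer's ballot is already present, either the outcome is unchanged or both profiles are governed by Lemma~\ref{lem:test}. So this rule is $G$-immune, efficient, and not \emph{anonymous}.
\end{remark}

\subsection{Neutrality and subsets of objects}\label{sec:neutral}

From now on the network need not be symmetric.

\begin{definition}
A strong component is a \textbf{ladder} if its members can be listed as $(v_z)_{z\in J}$, where $J$ is a finite or infinite interval of integers, so that $v_z\to v_{z+1}$ whenever $z,z+1\in J$ and there is no arc $v_z\to v_{z'}$ with $z'\geq z+2$.
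\end{definition}

Arcs from higher to lower indices are unrestricted. Single identities, symmetric paths, and directed cycles are ladders. A finite strong component $C$ is a ladder exactly when its directed diameter is $|C|-1$, a condition that can be checked in polynomial time.

\begin{theorem}\label{thm:neutral}
Let $G$ be any network, and let $|\A|\geq2$ and $|\Ob|\geq2$. The following are equivalent.
\begin{itemize}
\item[(i)] Some $G$-immune rule on $\U_\A$ is \emph{neutral}.
\item[(ii)] Some $G$-immune rule on $\U_\Ob$ is \emph{onto}, \emph{tops-only}, and \emph{object neutral}.
\item[(iii)] Every strong component of $G$ is a ladder.
\end{itemize}
\end{theorem}

Since \emph{anonymity} is not available, we look instead at which of two opposed voters prevails. This defines a \emph{tournament}: an irreflexive relation $\prec$ such that exactly one of $i\prec j$ and $j\prec i$ holds for any two distinct identities. Call a tournament, and in particular a linear order, \emph{leap-free} if there are no $i,\ell,j$ with
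\[
i\prec\ell\prec j\qquad\text{and}\qquad i\to j.
\]
For a finite network, a leap-free linear order is one that puts the adjacency matrix in Hessenberg form. The next two lemmas apply to networks on any finite or countable set of vertices.

\begin{lemma}\label{lem:ladder}
A network has a leap-free linear order if and only if all its strong components are ladders.
\end{lemma}

\begin{proof}
Let $\prec$ be a leap-free linear order, and let $u\prec w$ belong to a strong component $C$. A path from $u$ to $w$ must visit every member of $C$ between them, since otherwise one of its arcs would leap over that member. So only finitely many members lie between any two, and $C$ is ordered like an interval of integers. If $u$ and $w$ are consecutive in $C$, a path from $u$ to $w$ contains an arc from a member at or below $u$ to a member at or above $w$. This arc can only be $u\to w$. Hence $C$ is a ladder.

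Conversely, suppose that all strong components are ladders. Reachability partially orders the components, so they can be linearly ordered in such a way that every arc between different components points downward. Order each component by its indices. Every upward arc then joins consecutive identities, so the order is leap-free.
\end{proof}

A leap-free tournament need not be transitive. For example, on the directed cycle $1\to2\to3\to1$, the tournament $1\prec2\prec3\prec1$ is leap-free. Nevertheless, allowing intransitivity admits no further networks.

\begin{lemma}\label{lem:tournament}
A network that has a leap-free tournament has a leap-free linear order.
\end{lemma}

\begin{proof}
The hypothesis passes to induced subnetworks. If every finite induced subnetwork has a leap-free linear order, so does the whole network, by K\"onig's lemma applied to the initial segments of an enumeration of the vertices. By Lemma~\ref{lem:ladder}, we may further treat the strong components one at a time. So let the network be finite and strongly connected, with at least two vertices, and let $\prec$ be a leap-free tournament.

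\emph{Step 1: paths.} We first observe that
\begin{equation}\label{eq:block}
\text{if }u\prec\ell\prec w,\text{ then every path from }u\text{ to }w\text{ passes through }\ell.
\end{equation}
Indeed, a path avoiding $\ell$ would contain an arc $i\to j$ with $i\prec\ell\prec j$.

Call a path $x_0\to\cdots\to x_r$ \emph{increasing} if $x_p\prec x_q$ for all $p<q$. Then
\begin{equation}\label{eq:incr}
\text{if }u\prec w,\text{ then every path from }u\text{ to }w\text{ is increasing.}
\end{equation}
To see this, let $u=x_0\to\cdots\to x_r=w$ be a path. If $w\prec x_p$ for some $p<r$, then $u\prec w\prec x_p$, and the part of the path from $u$ to $x_p$ violates \eqref{eq:block}. So $x_p\prec w$ for all $p<r$. If $x_q\prec x_p$ for some $p<q<r$, then $x_q\prec x_p\prec w$, and the part from $x_q$ to $w$ violates \eqref{eq:block}.

\emph{Step 2: a spanning path or cycle.} Let $u=x_0\to\cdots\to x_r=w$ be a longest increasing path. By \eqref{eq:incr}, $r\geq1$. If it contains every vertex, then $\prec$ is a linear order and we are done. Otherwise, let $K$ be the set of the remaining vertices and let $\ell\in K$.

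By \eqref{eq:block}, we cannot have $u\prec\ell\prec w$. Suppose that $\ell\prec u$ and $\ell\prec w$. A path from $\ell$ to $w$ is increasing by \eqref{eq:incr}. By \eqref{eq:block}, it passes through $u$, and its part from $u$ to $w$ contains every $x_p$. It is therefore longer than the chosen path, which is impossible. If $u\prec\ell$ and $w\prec\ell$, a path from $u$ to $\ell$ gives the same contradiction. Hence $w\prec\ell\prec u$ for all $\ell\in K$.

Take a path from $w$ to $u$. By \eqref{eq:block}, it contains all of $K$. Fix $\ell\in K$. The part from $w$ to $\ell$ is increasing, so each of its vertices $z\neq w$ satisfies $w\prec z$. The part from $\ell$ to $u$ is increasing, so each of its vertices $z\neq u$ satisfies $z\prec u$. Thus no interior vertex of this path is one of the $x_p$. The two paths together form a directed cycle $Z$ through all $n\geq3$ vertices.

\emph{Step 3: cutting the cycle.} Write $Z[i,j]$ for the path along $Z$ from $i$ to $j$. A \emph{chord} is an arc of the network that is not an arc of $Z$. Every chord $j\to i$ satisfies $i\prec j$. Otherwise $Z[j,i]$ would be increasing, and the chord would leap over one of its interior vertices. So $Z[i,j]$ is increasing, and we say that the chord \emph{covers} the arcs of $Z[i,j]$.

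Let $z\to z'$ be covered by the chord $j\to i$. Then $z\prec z'$. Moreover,
\begin{equation}\label{eq:cover}
\ell\prec z\ \text{ implies }\ \ell\prec z'\qquad\text{for all }\ell\notin\{z,z'\}.
\end{equation}
If $\ell$ lies on $Z[i,j]$, this holds because that path is increasing. If it does not, the path from $z'$ to $z$ formed by $Z[z',j]$, the chord, and $Z[i,z]$ avoids $\ell$, so \eqref{eq:block} excludes $z'\prec\ell\prec z$.

Write $Z$ as $z_1\to\cdots\to z_n\to z_1$, and suppose that all its arcs are covered. Then $z_1\prec z_2$, and repeated use of \eqref{eq:cover} gives $z_1\prec z_n$. But the arc $z_n\to z_1$ is covered, so $z_n\prec z_1$, a contradiction. We may therefore number the cycle so that $z_n\to z_1$ is not covered. A chord $z_p\to z_q$ with $p<q$ would cover this arc, so there is no such chord. The linear order $z_1,\ldots,z_n$ is thus leap-free.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neutral}]
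Assume (iii). By Lemma~\ref{lem:ladder}, there is a leap-free linear order $\prec$ on $I$. Call the highest member $d$ of a society $N$ its \emph{senior voter}, and let $f(P_N)=t(P_d)$. On any universal domain this rule is \emph{neutral}, \emph{onto}, and \emph{tops-only}. It satisfies \emph{participation}, because a newcomer either changes nothing or obtains her top. Suppose that $i\in N$, $j\notin N$, and $i\to j$. If $j$ is the senior voter of $N\cup\{j\}$, then $i=d$, since otherwise $i\prec d\prec j$. So copying the ballot of $i$ to $j$ never changes the senior voter's ballot, and \eqref{eq:copy} holds. This proves (i) and (ii).

Conversely, let $f$ be as in (i) or (ii), and let $C$ be a strong component with at least two members. By \eqref{eq:move}, $P$ ranks $f(i:P)$ weakly above $f(j:P)$ whenever $i\to j$. Hence $f(i:P)$ is the same for all $i\in C$, and we denote it by $\varphi(P)$.

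We shall find ballots $P$ and $Q$, and a set $W$ consisting of the first few alternatives of $P$, such that for all distinct $i,j\in C$,
\begin{equation}\label{eq:duel}
\text{exactly one of }f(i:P,\,j:Q)\text{ and }f(j:P,\,i:Q)\text{ belongs to }W.
\end{equation}
This suffices. Define $j\prec i$ if $f(i:P,\,j:Q)\in W$. By \eqref{eq:duel}, $\prec$ is a tournament on $C$. Let $i,j,\ell\in C$ be distinct, with $i\to j$ and $\ell\prec j$. By \eqref{eq:move}, $P$ ranks $f(i:P,\,\ell:Q)$ weakly above $f(j:P,\,\ell:Q)$, which belongs to $W$. So $\ell\prec i$, and the tournament is leap-free. By Lemmas~\ref{lem:tournament} and~\ref{lem:ladder}, $C$ is a ladder.

It remains to establish \eqref{eq:duel} in each of the two cases.
\begin{itemize}
\item[\textbf{1.}] \textbf{$f$ is as in (i).} Let $P$ rank the alternatives as $a_1,\ldots,a_m$ from best to worst, and put $e=\lfloor m/2\rfloor$. Let $\gamma$ exchange $a_p$ and $a_{2e+1-p}$ for each $p\leq e$, and fix $a_m$ if $m$ is odd. Set $Q=P^\gamma$ and $W=\{a_1,\ldots,a_e\}$. As $Q^\gamma=P$, \emph{neutrality} gives
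\[
f(j:P,\,i:Q)=\gamma\big(f(i:P,\,j:Q)\big).
\]
This yields \eqref{eq:duel} unless $m$ is odd and $f(i:P,\,j:Q)=a_m$.

In that case, \emph{participation} of $i$ gives $\varphi(Q)=a_m=b(Q)$. By \emph{neutrality}, $\varphi$ then selects the bottom of every ballot. Let $P'$ be the reverse of $P$, so that $\varphi(P')=t(P)$ and $\varphi(P)=t(P')$. At the profile $(i:P,\,j:P')$, \emph{participation} of $i$ requires the outcome $t(P)$, and \emph{participation} of $j$ requires the outcome $t(P')$. This is impossible.

\item[\textbf{2.}] \textbf{$f$ is as in (ii).} By \emph{tops-onliness}, we may write tops in place of ballots. By \emph{ontoness} in a one-voter society, $\varphi$ maps $2^\Ob$ onto itself, so it is a bijection. Consider distinct $i,j\in C$ with tops $S$ and $T$. Unless $\varphi(T)=S$, voter $i$ may rank $\varphi(T)$ second, and similarly for $j$ and $\varphi(S)$. So \emph{participation} gives
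\begin{equation}\label{eq:two}
f(i:S,\,j:T)\in\{S,\varphi(T)\}\cap\{T,\varphi(S)\}.
\end{equation}
If $\varphi(S)=T\neq S$, then \eqref{eq:two} forces $\varphi(T)=T$, although $\varphi$ is injective. Hence $\varphi$ is the identity, and $f(i:S,\,j:T)\in\{S,T\}$.

Take distinct objects $o$ and $o'$. Let $P$ have top $\{o\}$, let $Q$ have top $\{o'\}$, and let $W=\{t(P)\}$. Applying \emph{object neutrality} to the transposition of $o$ and $o'$ gives \eqref{eq:duel}.
\end{itemize}
Thus each of (i) and (ii) implies (iii).
\end{proof}

\begin{remark}\em
A symmetric ladder is a path. With mutual access, both impossibility results therefore hold as soon as the graph contains a cycle or an identity with three neighbors. Many such networks do not force \emph{anonymity}, as Theorems~\ref{thm:infinite} and~\ref{thm:finite} show. With one-way access, much more impersonation can be tolerated. A ladder on $n$ identities can have $\binom n2+n-1$ arcs, which is more than half of all possible arcs.
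\end{remark}

\begin{remark}\em
The rule that follows the senior voter is a version of the rule $f^{\min}$ that \citet{BF} use to show the independence of their axioms. Under (iii), it also withstands false ballots that differ from the manipulator's own, because a voter who is not senior has no access to any identity above the senior one.

Condition (i) can also be met without making the senior voter a dictator, provided that $|\A|\geq3$. Let her choose her favorite among the winners defined in Remark~\ref{rem:borda}. This rule is \emph{neutral} and efficient. A newcomer with a new ballot is not harmed, as shown in that remark. A newcomer whose ballot is already present either changes nothing or chooses among the same winners. Finally, copying a ballot along an arc changes neither the winners nor the senior voter's ballot. So the rule is $G$-immune.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

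We have asked which opportunities for impersonation make false-name-proofness and participation imply anonymity, and which make them exclude neutrality.

For mutual access, the first question reduces to two conditions on a sliding puzzle (Proposition~\ref{prop:puzzle}). With infinitely many identities and at least two admissible preferences, connectedness is necessary, and it is sufficient except on the two-way infinite path and on comets with a small head (Theorem~\ref{thm:infinite}). On finite 2-connected networks with at least three admissible preferences, the criterion is a coloring condition (Theorem~\ref{thm:finite}). For the second question the answer covers all networks: on the universal domain, neutrality is attainable exactly when all strong components are ladders, and the same condition governs the five axioms on subsets of objects (Theorem~\ref{thm:neutral}).

For a designer, a bound on the number of identities that each voter can reach offers little protection by itself. One identity with three mutual neighbors already excludes neutrality on the universal domain, while a hierarchy in which every voter can impersonate all her subordinates does not.

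Two questions about anonymity remain open. For finite symmetric networks with cut vertices, Proposition~\ref{prop:puzzle} applies, but we have no explicit description, and Example~\ref{ex:bridge} shows that colorability alone does not provide one. For networks with one-way access, slides need not preserve the outcome, and we do not know which of them force anonymity.

\begin{thebibliography}{99}

\bibitem[Auletta et~al.(1999)]{AMPP}
Auletta, V., A. Monti, M. Parente, and P. Persiano (1999): ``A linear-time algorithm for the feasibility of pebble motion on trees,'' \emph{Algorithmica}, 23, 223--245.

\bibitem[Bonifacio and Fioravanti(2025)]{BF}
Bonifacio, A.~G. and F. Fioravanti (2025): ``On voting rules satisfying false-name-proofness and participation,'' arXiv:2503.02740.

\bibitem[Brill et~al.(2016)]{BCFS}
Brill, M., V. Conitzer, R. Freeman, and N. Shah (2016): ``False-name-proof recommendations in social networks,'' in \emph{Proceedings of AAMAS}.

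\bibitem[Bu(2013)]{Bu}
Bu, N. (2013): ``Unfolding the mystery of false-name-proofness,'' \emph{Economics Letters}, 120, 559--561.

\bibitem[Conitzer(2007)]{C07}
Conitzer, V. (2007): ``Limited verification of identities to induce false-name-proofness,'' in \emph{Computational Social Systems and the Internet}, Dagstuhl Seminar Proceedings 07271.

\bibitem[Conitzer(2008)]{C08}
Conitzer, V. (2008): ``Anonymity-proof voting rules,'' in \emph{Internet and Network Economics}, Springer, 295--306.

\bibitem[Conitzer et~al.(2010)]{CILMW}
Conitzer, V., N. Immorlica, J. Letchford, K. Munagala, and L. Wagman (2010): ``False-name-proofness in social networks,'' in \emph{Internet and Network Economics}, Springer.

\bibitem[Defant and Kravitz(2020)]{DK}
Defant, C. and N. Kravitz (2020): ``Friends and strangers walking on graphs,'' arXiv:2009.05040.

\bibitem[Fioravanti and Mass\'o(2024)]{FM}
Fioravanti, F. and J. Mass\'o (2024): ``False-name-proof and strategy-proof voting rules under separable preferences,'' \emph{Theory and Decision}, 97, 391--408.

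\bibitem[Garey et~al.(1976)]{GJS}
Garey, M.~R., D.~S. Johnson, and L. Stockmeyer (1976): ``Some simplified NP-complete graph problems,'' \emph{Theoretical Computer Science}, 1, 237--267.

\bibitem[Green and Laffont(1986)]{GL}
Green, J.~R. and J.-J. Laffont (1986): ``Partially verifiable information and mechanism design,'' \emph{Review of Economic Studies}, 53, 447--456.

\bibitem[Hell et~al.(2014)]{HMR}
Hell, P., B. Mohar, and A. Rafiey (2014): ``Ordering without forbidden patterns,'' arXiv:1408.1461.

\bibitem[Kornhauser et~al.(1984)]{KMS}
Kornhauser, D., G. Miller, and P. Spirakis (1984): ``Coordinating pebble motion on graphs, the diameter of permutation groups, and applications,'' in \emph{Proceedings of FOCS}, 241--250.

\bibitem[Wagman and Conitzer(2008)]{WC}
Wagman, L. and V. Conitzer (2008): ``Optimal false-name-proof voting rules with costly voting,'' in \emph{Proceedings of AAAI}, 190--195.

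\bibitem[Wilson(1974)]{W}
Wilson, R.~M. (1974): ``Graph puzzles, homotopy, and the alternating group,'' \emph{Journal of Combinatorial Theory, Series B}, 16, 86--96.

\bibitem[Yokoo et~al.(2004)]{YSM}
Yokoo, M., Y. Sakurai, and S. Matsubara (2004): ``The effect of false-name bids in combinatorial auctions: New fraud in internet auctions,'' \emph{Games and Economic Behavior}, 46, 174--188.

\end{thebibliography}

\end{document}
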